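\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Def}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}

\title{Self-Stabilization at the Edge of Stability\\ and Hilbert's Fourth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent holds its sharpness near $2/\eta$ through a feedback called \emph{self-stabilization}. We determine which smooth, nondegenerate, memoryless gradient methods in dimension at least two share this property. Our setting is a slightly tilted valley of minimizers with one oscillating mode, started near the edge of stability with an oscillation of the natural size. A method self-stabilizes in every such valley if and only if it is steepest descent for a Finsler metric and its steps follow the geodesics of that metric to second order, up to reparameterization. Methods with straight steps therefore self-stabilize exactly when they come from solutions of Hilbert's fourth problem. Steepest descent in any smooth strongly convex norm qualifies, and we prove that it tracks a central flow. Mirror descent qualifies only for quadratic potentials, but its average with natural gradient descent qualifies for every smooth potential with positive definite Hessian. We also give one-neuron networks on which exponentiated gradient drives the loss to zero while the mirror sharpness exceeds any prescribed multiple of $2/\eta$.
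\end{abstract}

\section{Introduction}

Neural networks are trained with step sizes that classical theory would reject. Under gradient descent with step size $\eta$, the top Hessian eigenvalue, or \emph{sharpness}, typically rises to $2/\eta$ and stays there \cite{CKLKT21}. The standard explanation of this \emph{edge of stability} (EoS) is self-stabilization \cite{DNL23}. Above the threshold the iterates oscillate, and the oscillation pushes them down the gradient of the sharpness. The strength of this feedback is a squared norm, so it has the right sign whatever the loss.

The same plateau has been observed for steepest descent in non-Euclidean norms \cite{ICCG26} and for mirror descent \cite{WG26}. Wang and Garg \cite{WG26} found, however, that the explanation does not carry over. In their heuristic central flow for mirror descent, the feedback coefficient has an extra term and can be negative. They asked how far self-stabilization extends across non-Euclidean optimizers, and whether the sharpness can climb arbitrarily far past the threshold in a successful run.

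We answer the first question for smooth nondegenerate methods without memory, in the regime of one oscillating mode near a valley of minimizers. The deciding property is whether the method steps along the geodesics of its own geometry. We do not assume that the method has a geometry. Both the existence of a norm at each point and its triangle inequality follow from self-stabilization.

The paper has four parts.
\begin{itemize}
\item In Section~\ref{sec:def}, we define sharpness and self-stabilization for a class of methods that includes mirror descent, preconditioned and Riemannian gradient descent, and steepest descent in smooth strongly convex norms.
\item In Section~\ref{sec:main}, we classify the self-stabilizing methods (Theorem~\ref{thm:main}). For straight steps the answer is the class of metrics in Hilbert's fourth problem. The classification also yields a repair of mirror descent.
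\item In Section~\ref{sec:flow}, we give the dynamical theorem behind the classification (Theorem~\ref{thm:dyn}). Under a tilt of size $\eps$ that causes progressive sharpening, a positive coefficient makes a steepest method track a central flow to accuracy $O(\sqrt\eps)$ for order $1/\eps$ steps. A negative coefficient produces an overshoot that does not shrink with $\eps$.
\item In Section~\ref{sec:neuron}, we show that the failure occurs on a single neuron, where the overshoot can be made arbitrarily large in a run that fits the data (Theorem~\ref{thm:neuron}).
\end{itemize}

\subsection{Related Works}

\paragraph{Edge of stability}
Sharpness reduction near a manifold of minimizers is analyzed for variants of gradient descent in \cite{ALP22}, and through normal forms in \cite{MV26}. The feedback loop and its conserved energy are due to \cite{DNL23}; our stability proof adapts that energy.

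\paragraph{Central flows}
Central flows were introduced heuristically in \cite{CDTKL24}. We use the tilted-valley regime of Berthier \cite{Ber26}, who derives the flow of gradient descent by a formal expansion. Triggiano \cite{Tri26} proves an averaging theorem for gradient descent on a structured class of losses, also by controlling an energy. The last two works are Euclidean. Our methods need not even be differentiable at minimizers.

\paragraph{Non-Euclidean optimizers}
The closest work is \cite{WG26}. It proves that its coefficient can be negative for every nonquadratic potential and gives a numerical example of divergence, but no theorem about the iterates at EoS. For a fixed norm, \cite{ICCG26} defines a generalized sharpness, and \cite{ZS26} analyzes quadratic losses by separating amplitude from direction. We use the same separation on nonquadratic losses, where the feedback appears. To our knowledge, neither the classification nor a proof of self-stabilization for general smooth norms was known.

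\paragraph{Hilbert's fourth problem}
Hilbert \cite{Hil02} asked for the geometries in which straight segments are shortest paths. Its smooth version concerns reversible Finsler metrics with straight geodesics; see \cite{Pog79}. Beltrami's theorem says that a Riemannian metric with straight geodesics has constant sectional curvature \cite{Mat06}. We also use a familiar idea from information geometry: the Levi-Civita connection of a Hessian metric is the average of its two flat connections \cite{AN00}. Geodesic corrections to natural gradient were proposed in \cite{SSE18} to improve invariance under reparameterization.

\section{Background}

\paragraph{Notation}
Let $E=\R^n$ with $n\ge2$, and let $U\subset E$ be open and connected. Smooth means $C^\infty$, and all losses are smooth. Gradients lie in the dual space $E^*$. We write $H=\nabla^2L$, and $\nabla^3L[u,u]$ for the covector $D^3L[u,u,\cdot]$. For positive quantities, $X\asymp Y$ means that $X/Y$ is bounded above and below by positive constants.

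\paragraph{Gradient methods}
A \emph{gradient method} is an update
\[
x_{t+1}=\Psi\bigl(x_t,\eta\nabla L(x_t)\bigr),
\]
where $\Psi$ is defined near $U\times\{0\}$ in $U\times E^*$ and $\Psi(x,0)=x$. We require $(x,g,s)\mapsto\Psi(x,sg)$ to be smooth for $g\ne0$, including at $s=0$. Thus
\[
\Psi(x,sg)=x-sP(x,g)+\tfrac12s^2Q(x,g)+O(s^3),
\]
with $P(x,\lambda g)=\lambda P(x,g)$ and $Q(x,\lambda g)=\lambda^2Q(x,g)$ for all real $\lambda\ne0$. We also require \emph{descent}, $\ip{g}{P(x,g)}>0$, and \emph{nondegeneracy}: $D_gP$ is invertible. The method has \emph{straight steps} if $\Psi(x,g)=x-P(x,g)$.

\paragraph{Steepest and geodesic methods}
Put $K(x,g)=\frac12\ip{g}{P(x,g)}$. We call the method \emph{steepest} if $P=\nabla_gK$ and $\nabla_g^2K\succ0$. Then $\sqrt{2K(x,\cdot)}$ is a norm on $E^*$. The dual norms on $E$ form a reversible Finsler metric, and $-P$ is its steepest descent vector. When we call a norm smooth and strongly convex, we mean that its square is smooth with positive definite Hessian away from $0$.

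The geodesics of the metric solve $\dot x=\nabla_gK$, $\dot g=-\nabla_xK$. A geodesic with velocity $\pm P$ therefore has acceleration
\[
Q_{\rm geo}=D_xP[P]-(D_gP)\nabla_xK.
\]
The \emph{defect} of a steepest method is $\Def=Q-Q_{\rm geo}$. We call a method \emph{geodesic} if it is steepest and $\Def(x,g)$ is always a multiple of $P(x,g)$. Equivalently, each curve $s\mapsto\Psi(x,sg)$ agrees to second order with a reparameterized geodesic.

\paragraph{Mirror descent}
For a smooth potential $\Phi$ with $G=\nabla^2\Phi\succ0$, mirror descent is $\Psi(x,g)=(\nabla\Phi)^{-1}(\nabla\Phi(x)-g)$. It is steepest, with $P=G^{-1}g$. Differentiation gives
\begin{equation}\label{eq:md}
Q=D_xP[P]=-G^{-1}\nabla^3\Phi[P,P],\qquad
Q_{\rm geo}=\Def=-\tfrac12G^{-1}\nabla^3\Phi[P,P].
\end{equation}
The \emph{mirror sharpness} $S^\Phi$ is the top eigenvalue of $G^{-1}H$ \cite{WG26}.

\section{Defining self-stabilization}\label{sec:def}

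A \emph{valley} of $L$ is an embedded submanifold $M\subset U$, of positive dimension and codimension, on which $\nabla L=0$, $H\succeq0$ and $\ker H=TM$. We first identify the direction in which a method oscillates across $M$.

\begin{definition}[Mode and sharpness]
A \emph{mode} consists of smooth maps $u:M\to E$, $r:M\to E^*$ and $S:M\to(0,\infty)$ with the following two properties. First, at each $\theta\in M$,
\[
Hu=Sr,\qquad P(\theta,r)=u,\qquad\ip ru=1.
\]
Put $A=D_gP(\theta,r)$. Euler's identity gives $Ar=u$, so $AH$ vanishes on $T_\theta M$ and $AHu=Su$. Second, the remaining $n-\dim M-1$ eigenvalues $\lambda$ of $AH$ satisfy $|1-2\lambda/S|<1$. We call $S$ the \emph{sharpness}, and call $\theta$ an \emph{edge point} if $S(\theta)=2/\eta$.
\end{definition}

The second property says that at the edge all other transverse directions contract. It gives a smooth $AH$-invariant splitting
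\[
E=T_\theta M\oplus\R u\oplus N_\theta,
\]
and we write $\Pi$ for the projection onto $T_\theta M$. We fix any smooth extension of $S$ to a neighborhood of $M$.

For mirror descent, a mode is a simple top eigenvector of $G^{-1}H$, and we take $S=S^\Phi$. For a steepest method, it is a nondegenerate local maximum of $H[u,u]$ on the unit sphere, as in \cite{ZS26}. At a global maximum, $S$ is the generalized sharpness of \cite{ICCG26}. For any method, the loss $L=\frac12f^2$ has, on the regular part of $\{f=0\}$, the mode
\begin{equation}\label{eq:ls}
S=2K(\theta,\nabla f),\qquad r=\nabla f/\sqrt S,\qquad u=P(\theta,r),\qquad N=\{0\}.
\end{equation}

To create progressive sharpening, we run the method on the tilted loss $L+\eps h$, with $h$ smooth and $\eps>0$ small. The step size stays fixed.

\begin{definition}[Sharpening and stabilization coefficients]
With $D_xP$ and $Q$ evaluated at $(\theta,r)$, define tangent vector fields on $M$ by
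\[
a=\Pi A\nabla h,\qquad
b=\Pi\Bigl(A\nabla^3L[u,u]+2S\bigl(D_xP[u]-Q\bigr)\Bigr),
\]
and set $\alpha=-dS[a]$ and $\beta=dS[b]$.
\end{definition}

To leading order, in one step the tilt moves the iterate by $-\eta\eps a$, and an oscillation of amplitude $\rho$ moves it by $-\eta\rho^2b/2$. Progressive sharpening means $\alpha>0$. The two motions are comparable when $\rho$ is of order $\sqrt\eps$, so we initialize at that scale. For $R>1$, an \emph{$(R,\eps)$-start} at an edge point $\theta_\star$ is a point $x_0=\theta+\rho u(\theta)+v$ with $\theta\in M$, $v\in E$ and
\[
|\theta-\theta_\star|<R\sqrt\eps,\qquad \sqrt\eps/R<|\rho|<R\sqrt\eps,\qquad|v|<R\eps .
\]
These points form an open set.

\begin{definition}[Self-stabilization]\label{def:ss}
Fix $\eta>0$. A gradient method is \emph{self-stabilizing} if, for every loss with a valley and a mode, every $h$, and every edge point $\theta_\star$ with $\alpha(\theta_\star)>0$, there is $T>0$ such that the iterates on $L+\eps h$ satisfy
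\[
\max_{t\le T/\eps}|S(x_t)-2/\eta|\longrightarrow0\qquad(\eps\to0),
\]
uniformly over $(R,\eps)$-starts at $\theta_\star$, for each $R$.
\end{definition}

\section{Exactly the geodesic methods self-stabilize}\label{sec:main}

\begin{theorem}[Classification]\label{thm:main}
Fix $\eta>0$ and a gradient method in dimension $n\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] The method is self-stabilizing.
\item[(ii)] For every polynomial $f$ of degree at most two, every edge point of the mode \eqref{eq:ls} with $dS|_{TM}\ne0$ is a Lyapunov stable fixed point of the method on $\frac12f^2$.
\item[(iii)] The method is geodesic.
\end{enumerate}
\end{theorem}

Condition (ii) involves no tilt and no special initialization. It asks only that every sufficiently small perturbation of such a minimizer stay small forever.

\subsection{Straight steps}

\begin{corollary}[Hilbert's fourth problem]\label{cor:hilbert}
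A gradient method with straight steps is self-stabilizing if and only if it is steepest descent for a reversible Finsler metric whose geodesics are straight. In particular:
\begin{enumerate}
\item[(a)] Steepest descent in any fixed smooth strongly convex norm is self-stabilizing.
\item[(b)] Let $G(x)$ be a smooth matrix field with positive definite symmetric part. If $x\mapsto x-\eta G(x)^{-1}\nabla L(x)$ is self-stabilizing, then $G$ is symmetric and has constant sectional curvature.
\item[(c)] If $G$ in (b) is diagonal, the method is self-stabilizing if and only if $G$ is constant.
\end{enumerate}
\end{corollary}

Many position-dependent geometries qualify. One example is the Hilbert metric of a bounded convex domain with smooth, positively curved boundary. Another is $G(x)^{-1}=(1+|x|^2)(I+xx^\top)$, the round sphere in central projection. On the other hand, by (c), smooth coordinatewise learning rates that vary with the current weights never qualify.

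\subsection{Mirror descent and a repair}

\begin{corollary}\label{cor:md}
Let $\Phi$ be smooth with $\nabla^2\Phi\succ0$. Mirror descent is self-stabilizing if and only if $\Phi$ is quadratic. For every such $\Phi$, the following method is self-stabilizing:
\[
x_{t+1}=\tfrac12(\nabla\Phi)^{-1}\bigl(\nabla\Phi(x_t)-\eta\nabla L(x_t)\bigr)
+\tfrac12\bigl(x_t-\eta\nabla^2\Phi(x_t)^{-1}\nabla L(x_t)\bigr).
\]
\end{corollary}

The repaired method uses one gradient per step. It has the same small-step limit and the same sharpness as mirror descent.

\section{A central flow for steepest methods}\label{sec:flow}

Where $\alpha,\beta>0$, define the \emph{central flow} on $M$ by
\begin{equation}\label{eq:CF}
\frac{d\bar\theta}{d\tau}=-\eta\Bigl(a+\frac\alpha\beta\,b\Bigr).\tag{CF}
\end{equation}
It preserves $S$.

\begin{theorem}[The sign of $\beta$ decides]\label{thm:dyn}
Fix a gradient method, a valley with a mode, and an edge point $\theta_\star$.
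\begin{enumerate}
\item[(a)] Suppose the method is steepest, and \eqref{eq:CF} has a solution on $[0,T]$ from $\theta_\star$ along which $\alpha,\beta>0$. For each $R$ there is $C$ such that, for all small $\eps$ and all $(R,\eps)$-starts,
\[
|x_t-\bar\theta(\eps t)|+|S(x_t)-2/\eta|\le C\sqrt\eps\qquad(0\le t\le T/\eps).
\]
\item[(b)] Suppose $\alpha(\theta_\star)>0>\beta(\theta_\star)$. For each $R$ there are $c,C>0$ such that, for all small $\eps$, every $(R,\eps)$-start reaches $S(x_t)\ge2/\eta+c$ at some $t\le C/\sqrt\eps$.
\item[(c)] Suppose $M$ is a hypersurface and $\eps=0$. Then $\theta_\star$ is Lyapunov stable if $\beta(\theta_\star)>0$, and unstable if $\beta(\theta_\star)<0$.
\end{enumerate}
\end{theorem}

For a general norm, the update is not differentiable on $M$, so it has no Taylor expansion there. We instead expand in the amplitude $\rho$, the direction of oscillation, and the ratio $\eps/\rho$. The growth rate of the oscillation may then contain a term $\eps^2/\rho^2$, which the energy of \cite{DNL23} does not control linearly. For steepest methods, homogeneity of the norm makes this term vanish. This is why (a) holds for any $T$.

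\subsection{The defect is the only obstruction}

\begin{proposition}\label{prop:defect}
For a steepest method, let $\grad$ denote the gradient on $M$ for the Riemannian metric induced by $A^{-1}$. Then
\[
a=\grad h,\qquad b=\grad S-2S\,\Pi\Def(\theta,r).
\]
For a geodesic method, therefore, $\beta=\|\grad S\|_{A^{-1}}^2$, and \eqref{eq:CF} is the gradient flow of $\eta h$ restricted to $M\cap\{S=2/\eta\}$.
\end{proposition}

Thus steepest descent in a non-Euclidean norm follows a \emph{Riemannian} constrained flow at the edge. The metric is the Hessian of half the squared norm at the direction of oscillation.

For mirror descent, \eqref{eq:md} gives $b=\Pi G^{-1}\nabla^3L[u,u]$. Our $\beta$ is then the part of the coefficient $\beta^\Phi$ of \cite{WG26} that comes from directions tangent to the valley. On a hypersurface, their eigenbasis expansion reads $\beta^\Phi=\beta+dS[u]^2$.

\section{Self-stabilization fails on one neuron}\label{sec:neuron}

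Let $\sigma(p)=1/(1+e^{-p})$. Consider a neuron with trainable input weight $p$, fixed output weight $\kappa$ and trainable output bias $-q$. It is fitted to one example with input $1$ and label $Y$:
\begin{equation}\label{eq:neuron}
L(p,q)=\tfrac12\bigl(\kappa\sigma(p)-q-Y\bigr)^2 .
\end{equation}

\begin{proposition}\label{prop:neuron}
Let $\Phi(p,q)=\phi(p)+\phi(q)$, where $\phi''$ is smooth, positive and nonconstant on an open interval. For some $\kappa$, $Y$ and $\eta$, mirror descent on \eqref{eq:neuron} has an edge point with $\beta<0$.
\end{proposition}

This covers entropy, hypentropy and the nonquadratic power potentials. For the entropy $\phi(p)=p\log p-p$, mirror descent is exponentiated gradient, and we can follow the whole run.

\begin{theorem}[Arbitrarily large overshoot]\label{thm:neuron}
Let $\ell\ge2$, $\kappa=60\ell e^{4\ell}$, $Y=0$ and $\eta=1/\kappa$. For exponentiated gradient on \eqref{eq:neuron}, there are an edge point $x_\star$ with $\beta(x_\star)<0$ and an open set $\Omega\subset\{S^\Phi<2/\eta\}$ with $x_\star\in\overline\Omega$ such that, for almost every $x_0\in\Omega$,
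\[
L(x_t)\to0\qquad\text{and}\qquad\sup_tS^\Phi(x_t)>\ell/\eta .
\]
\end{theorem}

This is the behavior asked about in the conclusion of \cite{WG26}, with one difference: the negative coefficient is $\beta$. For large $\ell$ we have $\beta^\Phi(x_\star)>0$, so positivity of $\beta^\Phi$ at an edge point does not guarantee stability there.

\section{Conclusion and future work}

For smooth nondegenerate memoryless methods, one-mode self-stabilization in every valley is equivalent to stepping along geodesics. A method that fails this test still stabilizes on some losses: for mirror descent, Theorem~\ref{thm:dyn}(a) applies wherever $\alpha,\beta>0$. Our results are therefore consistent with the experiments of \cite{WG26}, but they do not explain why $\beta$ should be positive on large networks.

We have not treated the approach to the edge from far below, several modes at the edge together, normalized updates, or methods with memory. It would be interesting to know whether the geodesic condition remains sufficient with several modes.

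\appendix

\section{The dynamics near the edge}

Replacing $(L,h)$ by $(\eta L,\eta h)$ multiplies $S,a,b$ by $\eta$ and $\alpha,\beta$ by $\eta^2$. We may therefore take $\eta=1$ in this appendix. A superscript $+$ denotes the next iterate, $\Delta$ denotes the one-step increment, and $\delta=S(\theta)-2$.

\subsection{One step}

Fix a compact set $\mathcal K$ of edge points. Since $AH$ is invertible on $\R u\oplus N$, there is a smooth $d(\theta)\in\R u\oplus N$ with $A(Hd+\nabla h)=a$. By the tubular neighborhood theorem, for small $|\eps|$ the points near $\mathcal K$ have coordinates
\begin{equation}\label{eq:coord}
x=\theta+\eps d(\theta)+\rho u(\theta)+v,\qquad\theta\in M,\quad\rho\in\R,\quad v\in N_\theta,
\end{equation}
which depend smoothly on $(x,\eps)$.

Let $J_\theta$ equal $I-(2/S)AH$ on $N_\theta$ and zero on the other two summands. Its spectral radius is less than $1$. Hence $|v|_\theta^2=\sum_{j\ge0}|J_\theta^jv|^2$ is a continuous family of norms on $E$, and $|J_\theta v|_\theta^2=|v|_\theta^2-|v|^2$. Near $\mathcal K$ we have $S\approx2$, so for some $\gamma<1$,
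\[
|(I-AH)v|_\theta\le\gamma|v|_\theta\qquad(v\in N_\theta).
\]
Given $R_1,c>0$, call a state \emph{admissible} if
\[
\operatorname{dist}(\theta,\mathcal K)\le c,\qquad0<|\rho|\le c,\qquad0\le\eps\le|\rho|^{3/2},\qquad|v|_\theta\le R_1\rho^2 .
\]

\begin{lemma}\label{lem:step}
For every large $R_1$ there are $c>0$ and functions of the state
\[
y=\delta+O(\rho^2),\qquad w=\tfrac12\rho^2\bigl(1+O(|\rho|)\bigr)
\]
such that every admissible state satisfies $|v^+|_{\theta^+}\le R_1(\rho^+)^2$, $\rho^+=-\rho\,(1+O(|y|+\sqrt w))$, and
\begin{align}
\Delta y&=\eps\alpha-w\beta+O\bigl((|y|+\sqrt w)(w+\eps)\bigr),\label{eq:y}\\
\Delta\log w&=2y+O\bigl(y^2+w+\eps+\eps^2/w\bigr),\label{eq:w}\\
\Delta\theta&=-\eps a-wb+O\bigl((|y|+\sqrt w)(w+\eps)+\eps^2/\sqrt w\bigr)=O(w+\eps).\label{eq:th}
\end{align}
For a steepest method, the term $\eps^2/w$ in \eqref{eq:w} is absent. The implied constants do not depend on $\eps$ and remain valid when $c$ is decreased.
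\end{lemma}

\begin{proof}
\emph{Smooth variables.}
Write $v=\rho m$ and $\eps=\rho\mu$, and regard $(\theta,\rho,\mu,m)$ as independent variables, the last three small. Since $\nabla L(\theta)=0$, we have $\nabla(L+\eps h)(x)=\rho g$ with $g$ smooth and
\[
g|_{\rho=0}=Sr+\omega,\qquad\omega=Hm+\mu(Hd+\nabla h).
\]
In particular $g\ne0$, so $x^+=\Psi(x,\rho g)$ is smooth in these variables. It equals $\theta$ at $\rho=0$. Hence
\[
\Delta\theta=\rho\Theta,\qquad\rho^+=\rho\Lambda,\qquad v^+=\rho Z
\]
with $\Theta,\Lambda,Z$ smooth. Differentiate \eqref{eq:coord} for $x^+$ with respect to $\rho$. At $\rho=0$ we get $\Theta\in T_\theta M$, $Z\in N_\theta$, and
\begin{align}
\Theta+\Lambda u+Z&=u+m-P(\theta,Sr+\omega)\notag\\
&=-\mu a+(1-S)u+(I-AH)m-\tfrac1{2S}D_g^2P(\theta,r)[\omega,\omega]+O(|\omega|^3).\label{eq:zero}
\end{align}
At $\mu=0$, $m=0$ we have $g=Sr+\frac\rho2\nabla^3L[u,u]+O(\rho^2)$, so
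\[
x^+=\theta+\rho(1-S)u-\rho^2\Bigl(\tfrac12A\nabla^3L[u,u]+SD_xP[u]-\tfrac12S^2Q\Bigr)+O(|\rho|^3).
\]
In this case $\Delta\theta$ and $v^+$ are $O(\rho^2)$ by \eqref{eq:zero}. Applying $\Pi$ to \eqref{eq:coord} therefore gives $\Delta\theta=\Pi(x^+-\theta)+O(|\rho|^3)$. Since $S^2/2=S+O(|\delta|)$,
\begin{equation}\label{eq:drift}
\partial_\rho\Theta(\theta,0,0,0)=-\tfrac12b+O(|\delta|).
\end{equation}

\emph{The contracting directions.}
By \eqref{eq:zero}, $|Z|_\theta\le\gamma|m|_\theta+C_0(|\rho|+|m|_\theta^2+\mu^2)$, with $C_0$ independent of $R_1$. An admissible state has $\mu^2\le|\rho|$ and $|m|_\theta\le R_1|\rho|$. If $c\le R_1^{-2}$, this gives $|Z|_\theta\le(\gamma R_1+3C_0)|\rho|$. Take $R_1\ge6C_0/(1-\gamma)$, so that $\gamma R_1+3C_0<R_1$. As $c\to0$, we have $\Lambda\to-1$ and $\Delta\theta\to0$ uniformly. Thus $|v^+|_{\theta^+}\le R_1(\rho^+)^2$ for small $c$.

\emph{Expansion.}
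On admissible states, $|\rho\mu|=\eps$. Every quadratic monomial in $(\rho,\mu,m)$ other than $\mu^2$, and every cubic monomial, is therefore $O(\rho^2+\eps)$. By \eqref{eq:zero} and \eqref{eq:drift}, there are smooth coefficients $z(\theta),k(\theta),k_1(\theta)$ with
\begin{align*}
\Delta\theta&=-\eps a-\tfrac12\rho^2b+(\eps^2/\rho)z+O\bigl((|\delta|+|\rho|)(\rho^2+\eps)\bigr),\\
\Lambda&=-1-\delta+k\rho+k_1\mu^2+O(\rho^2+\eps).
\end{align*}
Note that $\eps^2/|\rho|\le\min(\eps,\rho^2)$. Hence $\Delta\theta=O(\rho^2+\eps)$ and $\Lambda=-1+O(|\delta|+|\rho|)$.

For a steepest method, $k_1=0$. Indeed, $A$ is symmetric, so $\ip r{AH\,\cdot}=S\ip r\cdot$, and $r$ annihilates $T_\theta M\oplus N_\theta$. We can thus read off $\Lambda$ by pairing \eqref{eq:zero} with $r$. The quadratic term becomes a multiple of $D_g^3K(\theta,r)[r,\omega,\omega]$. This is zero because $D_g^2K$ is homogeneous of degree zero.

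\emph{Removing the alternating terms.}
Define
\[
w=\tfrac12\rho^2e^{-k\rho},\qquad y=\delta+\frac{\eps^2}{2\rho}\,dS[z].
\]
The expansions give
\begin{align*}
\Delta\log\rho^2&=2\delta-2k\rho+O(\delta^2+\rho^2+\eps+|k_1|\mu^2),\\
\Delta(k\rho)&=-2k\rho+O(\delta^2+\rho^2+\eps),
\end{align*}
and subtracting proves \eqref{eq:w}. They also give
\begin{align*}
\Delta\delta&=\eps\alpha-\tfrac12\rho^2\beta+(\eps^2/\rho)\,dS[z]+O\bigl((|\delta|+|\rho|)(\rho^2+\eps)\bigr),\\
\Delta(y-\delta)&=-(\eps^2/\rho)\,dS[z]+O\bigl(\eps(|\delta|+|\rho|)\bigr),
\end{align*}
and adding proves \eqref{eq:y}. Equation \eqref{eq:th} restates the expansion of $\Delta\theta$.
\end{proof}

An $(R,\eps)$-start $\theta+\rho u+v$ has coordinates $(\theta,\rho,0)+O(\eps)$ in \eqref{eq:coord}. For $R_1$ large in terms of $R$ and for small $\eps$, it is therefore admissible, with $y_0=O(\sqrt\eps)$ and $w_0\asymp\eps$. The lemma propagates the condition on $v$, so below we only check the other conditions.

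\subsection{Proof of Theorem~\ref{thm:dyn}(a)}

Take $\mathcal K=\bar\theta([0,T])$. Decrease $c$ so that $\alpha,\beta$ are bounded below by a positive constant at admissible states and their successors, and so that the error in \eqref{eq:y} is at most $\frac12(\eps\alpha+w\beta)$. Let $t\le T/\eps$, and suppose that states $0,\dots,t-1$ are admissible. All constants below are independent of $t$ and $\eps$.

Since $\Delta y\le\frac32\eps\alpha-\frac12w\beta$ and $y$ is bounded, summing gives
\begin{equation}\label{eq:sum}
\sum_{s<t}(w_s+\eps)\le C.
\end{equation}
Define
\[
W=\frac{\beta w}{\alpha\eps},\qquad\En=y^2+\eps\alpha\,(W-\log W).
\]
Because $W-\log W\ge\max(1,W/2,|\log W|)$, we have $y^2+w+\eps=O(\En)$. Equation \eqref{eq:y} yields
\[
\Delta(y^2)=2y(\eps\alpha-w\beta)+O\bigl((w+\eps)\En\bigr).
\]
The increments of $\alpha$ and $\beta$ are $O(w+\eps)$. The method is steepest, so \eqref{eq:w} shows that both $\Delta\log W$ and $\Delta W/W$ equal $2y+O(y^2+w+\eps)$. Hence
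\[
\Delta\bigl(\eps\alpha(W-\log W)\bigr)=2y(w\beta-\eps\alpha)+O\bigl((w+\eps)\En\bigr).
\]
The leading terms cancel, leaving $\En^+\le(1+C(w+\eps))\En$. By \eqref{eq:sum}, $\En_s\le C\En_0=O(\eps)$ for $s\le t$. Thus $y_s=O(\sqrt\eps)$ and $w_s\asymp\eps$ for $s\le t$.

The errors in \eqref{eq:y} and \eqref{eq:th} are now $O(\eps^{3/2})$. Eliminating $w$ between these equations gives
\[
\Delta\Bigl(\theta-\frac y\beta\,b\Bigr)=-\eps\Bigl(a+\frac\alpha\beta\,b\Bigr)+O(\eps^{3/2}).
\]
The vector field on the right is Lipschitz near $\mathcal K$. Summing and comparing with \eqref{eq:CF}, we find for $s\le t$ that
\[
|\theta_s-\bar\theta(\eps s)|\le C\sqrt\eps+C\eps\sum_{j<s}|\theta_j-\bar\theta(\eps j)|.
\]
Gr\"onwall's inequality gives $|\theta_t-\bar\theta(\eps t)|=O(\sqrt\eps)$. Together with $\rho_t^2\asymp\eps$, this makes state $t$ admissible for small $\eps$, closing the induction. Finally, $x_t-\theta_t=O(\sqrt\eps)$ and $S(\bar\theta)=2$, which gives both bounds. \qed

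\subsection{Proof of Theorem~\ref{thm:dyn}(b)}

Take $\mathcal K=\{\theta_\star\}$. Decrease $c$ so that \eqref{eq:y} gives $\Delta y\asymp w+\eps$. Along admissible states, $y$ then increases, and \eqref{eq:th} gives
\begin{equation}\label{eq:move}
|\theta_t-\theta_0|\le C(y_t-y_0).
\end{equation}

\emph{First phase: $y<\sqrt\eps$.}
Since $y_0=O(\sqrt\eps)$, there are at most $O(\eps^{-1/2})$ consecutive admissible steps of this kind. Over them, $\sum2|y_s|\le C'$ for a constant $C'$. As long as $|\log(w/w_0)|\le C'+1$, the states are admissible by \eqref{eq:move}, and the errors in \eqref{eq:w} sum to $O(\sqrt\eps)$. For small $\eps$ the bound on $w$ therefore persists by induction. The phase ends at a time $t_1=O(\eps^{-1/2})$, possibly zero, with $y_{t_1}\asymp\sqrt\eps$ and $w_{t_1}\asymp\eps$.

\emph{Second phase.}
Choose $C_1$ large and then $c_1$ small, both independent of $\eps$. We claim that
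\begin{equation}\label{eq:cone}
w\ge w_{t_1},\qquad y^2/C_1\le w\le C_1y^2
\end{equation}
persist while $y\le c_1$. They hold at $t_1$. With \eqref{eq:move}, they imply admissibility for small $\eps$. The first inequality gives $\eps+\eps^2/w=O(w)$. Hence $w/C_2\le\Delta y\le C_2w$, with $C_2$ independent of $C_1$, and $\Delta\log w=2y+O(C_1y^2)$. For small $c_1$,
\[
yw\le\Delta w\le3yw,\qquad 2yw/C_2\le\Delta(y^2)\le3C_2\,yw .
\]
So $w$ increases and $\Delta w/\Delta(y^2)\in[1/(3C_2),3C_2]$. This proves the claim when $C_1\ge3C_2$.

By \eqref{eq:cone}, $\Delta y\asymp y^2$, so $1/y$ falls by at least a positive constant at each step. After $O(\eps^{-1/2})$ steps we reach a time $t$ with $c_1/2\le y_t\le c_1$. There $\rho_t=O(y_t)$, while $\rho_t+\rho_{t+1}$, $\Delta\theta$, $v_t$, $v_{t+1}$ and $\eps$ are $O(y_t^2)$. Expanding $S$ about $\theta_t$ gives
\[
S(x_t)+S(x_{t+1})=4+2y_t+O(y_t^2).
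\]
For small $c_1$, one of the two terms is at least $2+c_1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}(c)}

Here $\eps=0$ and $v=0$. Points with $\rho=0$ are fixed, and all other points near $\theta_\star$ are admissible.

Let $\beta(\theta_\star)>0$. Then $-\Delta y\asymp w$, so along admissible states $\sum_{s<t}w_s\le C(y_0-y_t)\le C$. For $\En=y^2+\beta w$, equations \eqref{eq:y}--\eqref{eq:th} give $\Delta\En=O(w\En)$ by the same cancellation as in (a). Thus $\En_t\le C\En_0$ and
\[
|\theta_t-\theta_0|\le C(y_0-y_t)\le C\sqrt{\En_0}.
\]
If $x_0$ is close enough to $\theta_\star$, these bounds keep all states admissible. Since $\En_0\to0$ as $x_0\to\theta_\star$, they prove stability.

Let $\beta(\theta_\star)<0$. Then $dS|_{TM}\ne0$, so there are points arbitrarily near $\theta_\star$ with $\rho_0=S(\theta_0)-2>0$. They satisfy \eqref{eq:cone} with $t_1=0$. The second phase of (b) carries them to $y\ge c_1/2$, with $c_1$ independent of the starting point. \qed

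\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:defect}}

The operator $AH$ is self-adjoint for the inner product $A^{-1}$. So $\Pi$ is orthogonal, and $\Pi A\xi$ is the tangent vector representing the restriction of a covector $\xi$ to $TM$. This gives $a=\grad h$.

Let a prime denote the derivative along $\tau\in TM$. Differentiate $Hu=Sr$ and pair with $u$:
\[
D^3L[u,u,\tau]+S\ip r{u'}=S'+S\ip{r'}u .
\]
Differentiating $\ip ru=1$ and $K(\theta,r)=\frac12$ gives $\ip r{u'}=-\ip{r'}u=\ip{\nabla_xK}\tau$. Therefore
\[
\grad S=\Pi A\bigl(\nabla^3L[u,u]+2S\nabla_xK\bigr).
\]
Since $D_xP[u]-Q=A\nabla_xK-\Def$, the formula for $b$ follows. For a geodesic method, $\Def$ is a multiple of $u$, so $b=\grad S$. Then $a+(\alpha/\beta)b$ is the component of $\grad h$ orthogonal to $\grad S$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (iii). By Proposition~\ref{prop:defect}, $\beta>0$ wherever $dS|_{TM}\ne0$, and in particular wherever $\alpha>0$. Theorem~\ref{thm:dyn}(a), applied to a short solution of \eqref{eq:CF}, gives (i). Theorem~\ref{thm:dyn}(c) gives (ii).

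Now assume (i) or (ii). We claim that $\beta\ge0$ at every regular zero of every polynomial $f$ of degree at most two, for the mode \eqref{eq:ls}. Suppose $\beta<0$ at such a zero. Rescaling $f$ makes it an edge point without changing the sign of $\beta$. There $dS|_{TM}\ne0$, so Theorem~\ref{thm:dyn}(c) contradicts (ii). Moreover $\Pi A$ maps onto $TM$, so some linear $h$ has $\alpha>0$, and Theorem~\ref{thm:dyn}(b) contradicts (i). This proves the claim.

Fix $\theta\in U$ and $r\in E^*$ with $2K(\theta,r)=1$. For a symmetric bilinear form $B$, take
\[
f(x)=\ip r{x-\theta}+\tfrac12B[x-\theta,x-\theta].
\]
At $\theta$ we have $S=1$, $TM=\ker r$, $\Pi v=v-\ip rvu$, and $\nabla^3L[u,u]=2Bu+B[u,u]\,r$. Since $\Pi Ar=0$,
\[
b=2\tau,\qquad\tau=\Pi\bigl(ABu+D_xP[u]-Q\bigr).
\]
Put $\hat u=\nabla_gK(\theta,r)$. Euler's identity gives $\ip r{\hat u}=1$, so $\hat u-u\in\ker r$. Differentiating $S=2K(x,\nabla f(x))$ along $b$ gives
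\begin{equation}\label{eq:beta}
0\le\beta/4=\ip{\nabla_xK+Bu}\tau+B[\tau,\hat u-u].
\end{equation}
The covector $Bu$ and the restriction of $B$ to $\ker r$ can be prescribed independently.

\emph{$P$ is a gradient.}
The map $\Pi A$ is onto $\ker r$, which is nonzero because $n\ge2$. So we can choose $Bu$ with $\tau\ne0$. If $\hat u\ne u$, we could then choose the restriction of $B$ to make the last term of \eqref{eq:beta} arbitrarily negative. Hence $\hat u=u$. Since $(\theta,r)$ was arbitrary, homogeneity gives $P=\nabla_gK$ everywhere, and $A=\nabla_g^2K$ is symmetric.

\emph{$K$ is convex and the steps are geodesic.}
The covector $\xi=\nabla_xK+Bu$ is arbitrary, and $\tau=\Pi(A\xi-\Def)$, where $\Def=Q-Q_{\rm geo}$ is given by the same formula as before. Since $\ip r{A\xi}=\ip\xi u$, inequality \eqref{eq:beta} becomes
\[
\ip\xi{A\xi}-\ip\xi u^2-\ip\xi{\Pi\Def}\ge0\qquad\text{for all }\xi\in E^*.
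\]
Small $\xi$ of either sign forces $\Pi\Def=0$, so $\Def$ is a multiple of $u$. The remaining inequality gives $A\succeq0$, and $A\succ0$ by invertibility. By homogeneity, the method is geodesic. \qed

\subsection{Proof of Corollary~\ref{cor:hilbert}}

With straight steps, $Q=0$. A steepest method is then geodesic exactly when every geodesic has acceleration parallel to its velocity, that is, when every geodesic is straight. For a fixed norm $Q_{\rm geo}=0$, which gives (a). In (b), steepness forces $G^{-1}=\nabla_g^2K$ to be symmetric, and Beltrami's theorem applies.

For (c), let $G=\operatorname{diag}(G_1,\dots,G_n)$ have straight geodesics. Its Christoffel symbols then satisfy $\Gamma[v,v]\in\R v$ for all $v$. Coordinate vectors give $\Gamma^j_{ii}=-\partial_jG_i/(2G_j)=0$ for $j\ne i$, so $G_i$ depends only on $x_i$. Then $\Gamma[v,v]_i=G_i'v_i^2/(2G_i)$. For $n\ge2$, this is parallel to every $v$ only if all $G_i'$ vanish. The converse is (a). \qed

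\subsection{Proof of Corollary~\ref{cor:md}}

By \eqref{eq:md}, mirror descent is geodesic exactly when $G^{-1}\nabla^3\Phi[v,v]\in\R v$ for all $x$ and $v$. As observed in \cite{WG26}, this makes the cubic form $D^3\Phi[v,v,v]$ constant on the connected sphere $\ip{Gv}v=1$. The form is odd, so it vanishes. Thus the condition holds exactly when $\Phi$ is quadratic. The averaged method has $P=G^{-1}g$ and $Q=-\frac12G^{-1}\nabla^3\Phi[P,P]=Q_{\rm geo}$. \qed

\subsection{Proof of Proposition~\ref{prop:neuron}}

Put $\chi=1/\phi''$ and $F(p)=\kappa\sigma(p)-Y$. The valley is $q=F(p)$, with tangent vector $\tau=(1,F')$. On it,
\[
S=\chi(p)F'^2+\chi(q),\qquad u=S^{-1/2}\bigl(\chi(p)F',-\chi(q)\bigr).
\]
We have $\ip{Gb}\tau=D^3L[u,u,\tau]=2\chi(p)F'F''$. Therefore
\begin{equation}\label{eq:bn}
\beta=\frac{2\chi(p)F'F''\,dS[\tau]}{\ip{G\tau}\tau},\qquad
dS[\tau]=F'\bigl(\chi'(q)+\chi'(p)F'+2\chi(p)F''\bigr).
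\end{equation}
Choose $p\ne0$ and $q$ in the interval with $\chi'(q)\ne0$. For each $\kappa\neq0$, choose $Y$ so that $q=F(p)$. Then $\beta$ has the sign of $\kappa\sigma''(p)(\chi'(q)+O(|\kappa|))$, which is negative for small $\kappa$ of the appropriate sign. Set $\eta=2/S$. \qed

\subsection{Proof of Theorem~\ref{thm:neuron}}

Put $f=\kappa\sigma(p)-q$ and $\zeta=q/\kappa$. On the positive quadrant, the update is
\[
p^+=p\,e^{-f\sigma'(p)},\qquad\zeta^+=\zeta\,e^{\sigma(p)-\zeta}.
\]
The function $\zeta e^{-\zeta}$ increases on $(0,1]$. So for $m\le1$,
\begin{equation}\label{eq:inv}
\zeta,\ \sigma(p)\in[\tfrac12,m]\quad\Longrightarrow\quad\zeta^+\in[\tfrac12,m].
\end{equation}

\emph{A monotone quantity.}
Choose $\psi$ with $\psi'(z)=1/\sigma'(e^z)$. Then $\psi'\ge4$ and $\psi''>0$. Let $V=\psi(\log p)+\kappa\log q$. With $z=\log p$, we have $\kappa\Delta\log q=f=-\psi'(z)\Delta z$, so
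\begin{equation}\label{eq:mono}
\Delta V=\psi(z^+)-\psi(z)-\psi'(z)\Delta z\ge0 .
\end{equation}
Along $M=\{f=0\}$, $V$ is strictly increasing in $p$.

\emph{The edge point.}
Put $p_1=e^{-4\ell}<10^{-3}$, so that $\kappa p_1=60\ell$. On $M$ we have $\eta S=\kappa p\sigma'^2+\sigma$. This increases on $(0,p_1]$, with positive derivative, from $\frac12$ to more than $2$. Let $x_\star=(p_\star,q_\star)$ be the point of this arc where it equals $2$. Since $\sigma''(p_\star)<0$, \eqref{eq:bn} gives $\beta(x_\star)<0$.

At $x_\star$ we have $u=S^{-1/2}(\kappa p\sigma',-q)$, so $dV[u]=0$. Differentiating the simple eigenvalue $S=S^\Phi$ gives
\[
dS[u]=D^3L[u,u,u]-S\,D^3\Phi[u,u,u]=S^{-1/2}\bigl(\kappa^3p\sigma'^2(\sigma'+3p\sigma'')-q\bigr).
\]
This is positive, because $\kappa p\sigma'^2=2-\sigma\ge1$, $\sigma'+3p\sigma''>\frac15$ and $q<\kappa$. So $dV$ and $dS$ are linearly independent at $x_\star$. Hence $x_\star$ lies in the closure of the open set
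\[
\Omega=\bigl\{0<p<p_1,\ \ \tfrac12<\zeta<\sigma(p_1),\ \ V>V(x_\star),\ \ \eta S^\Phi<2\bigr\}.
\]

\emph{The loss tends to zero.}
Let $x_0\in\Omega$. By \eqref{eq:inv}, $\zeta_t\in[\frac12,1]$ for all $t$. If $V(x_t)$ is bounded, then so is $\log p_t$. In that case \eqref{eq:mono} gives $\Delta V\ge cf^2$ for some $c>0$, and so $f(x_t)\to0$. Each level set of $V$ meets $M$ at most once, so $x_t$ converges to a point of $M$.

If instead $V(x_t)\to\infty$, then $p_t\to\infty$ and $\sigma(p_t)\to1$. The number $\underline\zeta=\liminf\zeta_t$ satisfies $\underline\zeta\ge\underline\zeta e^{1-\underline\zeta}$, so it equals $1$. Again $f(x_t)\to0$.

\emph{Almost every run leaves $\{p\le p_1\}$.}
On a run that never leaves, $V$ is bounded. The run then converges to a point $x_\infty\in M$ whose first coordinate lies in $(p_\star,p_1]$, so $\eta S(x_\infty)>2$. Near that point, $f^+=(1-\eta S(x_\infty)+o(1))f$. Convergence is thus possible only if $f(x_t)=0$ for some finite $t$. For each $t$, $f(x_t)$ is a real-analytic function of $x_0$ on the quadrant. It is not identically zero, since its differential at $x_\star$ is $(-1)^t\,df$. These initial points therefore form a null set.

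\emph{The sharpness at the exit.}
Consider the first iterate $(p,q)$ with $p>p_1$. At the preceding iterate, \eqref{eq:inv} gives $\zeta\le\sigma(p_1)\le\frac12+p_1/4$, and so $-f\sigma'\le\kappa p_1/16<4\ell$. Hence $p_1<p<1$, and $\sigma'(p)>0.196$. We have $\zeta\ge\frac12$, $\sigma''=-2\sigma'(\sigma-\frac12)$ and $(\sigma-\frac12)^2=\frac14-\sigma'$. Testing the Rayleigh quotient on the first coordinate vector gives
\[
\eta S^\Phi\ge\eta\,p\,\partial_p^2L=\kappa p\bigl(\sigma'^2+(\sigma-\zeta)\sigma''\bigr)\ge\kappa p\,\sigma'\bigl(3\sigma'-\tfrac12\bigr)>\frac{\kappa p_1}{60}=\ell .
\]
This proves the theorem. \qed

\medskip
Finally, we check the remark after the theorem. As $\ell\to\infty$, we have $p_\star\asymp1/\kappa$ and $q_\star\asymp\kappa$. Then \eqref{eq:bn} gives $-\beta(x_\star)\asymp\kappa$, whereas $dS[u]^2\asymp\kappa^3$. Thus $\beta^\Phi(x_\star)=\beta+dS[u]^2>0$ for large $\ell$.

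\end{document}
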